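# Ergodicity of noisy Boolean networks – a sharp threshold for rapid mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy Boolean networks on $N$ sites whose connections and $k$-input functions are drawn independently and then frozen. Mozeika and Saad derived the bound $\tanh\beta<b(k)$ for the absence of magnetic order and suggested that, for odd $k$, it is the general threshold for ergodicity. We prove this for the law of the entire network state. For odd $k\ge3$, any distribution of functions and $\tanh\beta<b(k)$, a typical network forgets every initial condition, in total variation, within $O(\log N)$ steps. All nontrivial eigenvalues of its transition matrix have modulus at most $\tanh\beta/b(k)+o(1)$. The same holds for even $k\ge4$ when the functions are balanced. Majority networks show that both the threshold and the eigenvalue bound are optimal.

---

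Kauffman [1] proposed to model gene regulation by $N$ binary variables, each updated by a fixed Boolean function of $k$ randomly chosen others. When the updates are noisy, the network is a Markov chain on $2^N$ states with a unique stationary law. The question is then how long it remembers its initial state.

Most of what is known concerns order parameters. The annealed approximation [2] gives recursions for the activity and the Hamming distance, which were justified for Kauffman's ensemble in [3,4]. Mozeika and Saad [5,6] obtained the dynamical equations for any distribution of functions at inverse temperature $\beta$. They showed that a paramagnetic solution, if present, is the only one when $\tanh\beta<b(k)$. For odd $k$, $b(k)$ is also the threshold of noisy formulas [7,8]. They therefore suggested that it marks the breaking of ergodicity in general.

Results on formulas control one site at a time, whereas a network could keep information in the correlations between many sites. For the whole state and arbitrary functions, the best bound we know of is $k\tanh^2\beta<1$, which holds for any wiring [9,10]. Makur, Mossel and Polyanskiy [11] reached $b(k)$ in layered networks with noisy wires and fresh connections in every layer. They did so for majority functions, and for arbitrary functions when a single site is observed. On quenched directed graphs, stationary states have been described under a contraction hypothesis [12], and long persistence has been proved for the threshold contact process [13,14]. For ferromagnetic Ising models, rapid mixing up to the tree threshold was proved using monotonicity [15].

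In this Letter we prove rapid mixing of the quenched network up to $b(k)$, without monotonicity. For $k=3$ the required flip probability drops from $0.211\ldots$ to the optimal $1/6$. For large $k$ the range of $\tanh^2\beta$ grows by the optimal factor $\pi/2$. This range includes networks in which damage spreads between two copies with the same noise, such as Kauffman's ensemble with $k=5$ close to the threshold. We expand the effect of a perturbation over paths, as in disagreement percolation [16], but keep the signs of the terms. The cancellations survive observation of the final state because the spins feeding a path cannot be reconstructed from afar, in the sense of [17].

The model has spins $S_i(t)\in\{-1,1\}$, updated in parallel. Fix $k\ge3$ and put $\theta=\tanh\beta\in(0,1)$. Independently for all $i$ and $t$,

$$
S_i(t+1)=\begin{cases}\alpha_i(S_{i_1}(t),\dots,S_{i_k}(t))&\text{with probability }\theta,\\ \text{a fair coin (a \emph{reset})}&\text{with probability }1-\theta .\end{cases}\tag{1}
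$$

This is the dynamics of [5], with flip probability $(1-\theta)/2$. The functions $\alpha_i$ are drawn from a fixed distribution and the indices $i_j$ uniformly from $\{1,\dots,N\}$, all independently. We call $(i,j)$ a *wire*, with *source* $i_j$, *head* $i$ and *slot* $j$.

We write $\langle\cdot\rangle$ for the disorder average and $\mathbb E$ for other averages. "With high probability" (whp) refers to the disorder as $N\to\infty$. Functions of spins are extended multilinearly, so $\partial_j\alpha$ is half the change of $\alpha$ when input $j$ goes from $-1$ to $1$. A function is *balanced* if $\alpha(0,\dots,0)=0$.

Let $\kappa_n=\mathbb E|X_1+\dots+X_n|$ for independent fair signs $X_j$. The bound of [5] is $b(k)=1/\kappa_k$, where

$$
\kappa_k=\kappa_{k+1}=\frac{k}{2^{k-1}}\binom{k-1}{(k-1)/2}\qquad(k\text{ odd}).
$$

It concerns the magnetization map $f(m)=\theta\langle\alpha(m,\dots,m)\rangle$. We study instead the transition matrix $P$ of (1), through

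$$
d_N(t)=\max_{x,x'}\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\rm TV}.
$$

This quantity is submultiplicative and bounds the distance to the stationary law. The limit $\lambda_N=\lim_t d_N(t)^{1/t}$ is the largest modulus of an eigenvalue of $P$ other than $1$.

**Theorem 1.** *Let $\theta<b(k)$. Let the distribution of functions be arbitrary if $k\ge3$ is odd, and supported on balanced functions if $k\ge4$ is even. For every $\varepsilon>0$, whp*

$$
d_N(t)\le N^{1+\varepsilon}\Big(\frac{\theta}{b(k)}+\varepsilon\Big)^t\qquad\text{for all }t\ge0. \tag{2}
$$

*In particular, whp $\lambda_N\le\theta/b(k)+o(1)$ and the mixing time is at most $(1+o(1))\log N/\log(b(k)/\theta)$.*

For even $k$ and arbitrary functions, adding an unused input gives the same statement with $b(k+1)$ in place of $b(k)$.

**Theorem 2.** *Let every function be the majority of its $k$ inputs if $k$ is odd, and of its first $k-1$ inputs if $k$ is even.*

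*(a) If $\theta<b(k)$, then $\lambda_N\to\theta/b(k)$ in probability.*

*(b) If $\theta>b(k)$, there is $c>0$ such that whp $d_N(t)\ge c$ for all $t\le\exp(N^c)$.*

Theorem 1 follows from a criterion that applies to each ensemble separately. Consider the infinite $k$-ary noisy formula with independent random functions. Let $I_L$ be the smallest interval containing the mean of its output for all values of the spins at depth $L$. These intervals are nested. If they shrink to a point, call it $\mu$. Then $\mu$ has the law of $\theta\alpha(\mu_1,\dots,\mu_k)$, where the $\mu_j$ are independent copies of $\mu$. Define

$$
\Lambda=\theta\sum_{j=1}^k\big\langle|\partial_j\alpha(\mu_1,\dots,\mu_k)|\big\rangle,\qquad 
h(z)=\sum_{n=1}^k\binom kn z^{n-1}(1-z)^{k-n}\kappa_n .
$$

Put $\sigma=1-\theta^2$ if all functions are balanced, and $\sigma=1-\theta$ otherwise.

**Theorem 3.** *Suppose that*

*(i) the intervals $I_L$ shrink to a point almost surely;*

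*(ii) $\Lambda<1$;*

*(iii) either each function is nondecreasing or nonincreasing in each of its inputs, or*

$$
G(\eta):=\theta^2h\big(\sigma(1-\eta)\big)<\phi(\eta):=\frac{-\log(1-\eta)}{\eta}\qquad\text{for }0<\eta<1. \tag{3}
$$

*Then for every $\varepsilon>0$, whp $d_N(t)\le N^{1+\varepsilon}(\max\{\Lambda,\theta\}+\varepsilon)^t$ for all $t\ge0$.*

We begin the proof with an exact expansion. Fix an order on the wires leaving each site. A *path* $\gamma$ of length $T$ is a sequence of wires $e_t=(v_t,j_t)$, $1\le t\le T$, where $e_t$ has source $v_{t-1}$. Repetitions are allowed. The *side inputs* of $e_t$ are the sources of the other $k-1$ wires into $v_t$.

The dynamics *cut along $\gamma$* is (1) with one change. In the update from $t-1$ to $t$, a wire leaving $v_{t-1}$ carries $+1$ if it precedes $e_t$ in the order, and $-1$ otherwise. Write $\mathbb E^\gamma_x$ for its expectation from the state $x$. Let $D_t\in\{0,\pm1\}$ be $\partial_{j_t}\alpha_{v_t}$, evaluated on the values entering $v_t$ in that update.

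**Lemma 1.** *For every function $g$ of the network state,*

$$
\partial_i(P^Tg)(x)=\theta^T\sum_{\gamma:\,v_0=i}\mathbb E_x^\gamma\big[D_1\cdots D_T\;\partial_{v_T}g(S(T))\big]. \tag{4}
$$

*Consequently*

$$
d_N(T)\le\theta^T\sum_\gamma w(\gamma),\qquad w(\gamma)=\max_x\mathbb E^\gamma_x\Big|\mathbb E_x^\gamma\big[D_1\cdots D_T\,\big|\,S(T)\big]\Big|. \tag{5}
$$

*Proof.* The value $Pg(x)$ is $g$ evaluated at the means $\theta\alpha_v$ of the updated spins. Switch the wires leaving $i$ from $-1$ to $+1$, one at a time. Switching $(v,j)$ changes only the mean at $v$, by $2\theta\,\partial_j\alpha_v$. It therefore changes $Pg$ by $2\theta\,\partial_j\alpha_v\,\mathbb E\,\partial_vg(S(1))$. Summing gives (4) for $T=1$, and the general case follows by induction.

For (5), take $|g|\le1$, so that $|\partial_vg|\le1$, and pass from $x$ to $x'$ one coordinate at a time. ∎

To bound $w(\gamma)$ we need the surroundings of a side input. They are described by the following random tree $\mathbb T$. Every site has an independent function and $k$ input slots. Apart from the wire by which it is reached from the root, it has a Poisson($k$) number of outgoing wires. Each of these enters a uniformly chosen slot of a new site. All remaining slots are fed by new sites. *Depth* means distance from the root, ignoring directions.

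Give the root time $-1$, and let time increase by one along each wire. Each site carries one spin, at its own time. Fix the spins at time $-W$, apply (1), and let $W\to\infty$. Take any finite connected set containing the root. Its ancestors at a given time earlier than the whole set have disjoint ancestries, so their spins are independent. By (i), their means converge uniformly in the fixed spins. This defines a limiting law on $\mathbb T$, under which the root spin $S_o$ has mean $\mu$.

**Lemma 2.** *Assume (i) and (3). Let $\mathcal F_R$ be generated by the spins of $\mathbb T$ at depth greater than $R$. Then*

$$
\big\langle\mathbb E\,\big|\mathbb E[S_o|\mathcal F_R]-\mu\big|\big\rangle\to0\qquad(R\to\infty).
$$

*Proof.* We use the comparison with erasure channels from [10]. The *coefficient* of a channel $S\to O$ is the least $\eta$ such that the mutual information satisfies $I(Z;O)\le\eta I(Z;S)$ for all Markov chains $Z\to S\to O$. Suppose $O$ is generated from $S$ independently of $(Z,V)$. Conditioning on $V$ gives

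$$
I(Z;V,O)\le(1-\eta)I(Z;V)+\eta I(Z;V,S). \tag{6}
$$

In an upper bound we may thus replace $O$ by an observation that reveals $S$ with probability $\eta$ and erases it otherwise. The binary channel with $\mathbb E[O|S]=\theta S$ has coefficient $\theta^2$ [18,9].

The *branch* of a site $u$ consists of the subtrees attached to $u$ by its outgoing wires that lead away from the root. Given $S_u$, it is independent of the rest of the tree. Define observations recursively, starting from $O_0(u)=S_u$. For each such wire $u\to v$, the observation $O_{n+1}(u)$ contains:

- the observation $O_n(v)$;
- for every other input $l$ of $v$, the observation $O_n(l)$ and a label $\xi_l$, equal to $0$ if $l$ was reset and to $S_l$ otherwise.

The spins of the branch at distance greater than $2n$ from $u$ can be simulated from $O_n(u)$ without knowing $S_u$. This follows by induction, since the subtrees feeding $l$ affect the rest only through $\xi_l$.

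Let $\eta_n(u)$ be the coefficient of $S_u\to O_n(u)$, and let $\eta_n=\langle\eta_n(u)\rangle$. Consider the part of $O_{n+1}(u)$ that belongs to one wire $(v,j)$, and let $\zeta$ be its coefficient. Use (6) to replace $O_n(v)$ and all the $O_n(l)$ by erasure observations. Put $\rho_l=0$ if $l$ is both reset and erased, and $\rho_l=S_l$ otherwise.

These side data are independent of $S_u$. Given them, $S_v$ has conditional mean $\theta(a_0+a_1S_u)$, where $a_1=\partial_j\alpha_v(\rho)$ and $|a_0|+|a_1|\le1$. Such a channel transmits a noisy copy of $\pm S_u$ with probability $|a_1|$, and otherwise ignores $S_u$. If $S_v$ is erased, nothing is learned about $S_u$. Hence

$$
\zeta\le\eta_n(v)\,\theta^2\,\mathbb E|\partial_j\alpha_v(\rho)|. \tag{7}
$$

After averaging over the tree, the $\rho_l$ are independent and identically distributed. They are independent of $\alpha_v$, $j$ and $\eta_n(v)$, and vanish with probability $z=(1-\theta)(1-\eta_n)$.

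If all functions are balanced, then $\mu=0$ and all spins are fair. In this case take for $\xi_l$ the noiseless output of $\alpha_l$. It is a noisy copy of $S_l$ with coefficient $\theta^2$, so (6) applies to it too. Put $\rho_l=0$ when both observations of $S_l$ are erased. Then (7) holds with $z=(1-\theta^2)(1-\eta_n)$. In both cases $z=\sigma(1-\eta_n)$.

Adjoin an independent coordinate $\rho_j$ with the same law. If $\rho\in\{0,\pm1\}^k$ has $n'$ zeros, fill them with fair signs $X_j$. For suitable choices of sign,

$$
\sum_{j:\rho_j=0}|\partial_j\alpha(\rho)|=\mathbb E\Big[\alpha\sum_{j:\rho_j=0}\pm X_j\Big]\le\kappa_{n'}. \tag{8}
$$

Since $\partial_j\alpha$ does not depend on $\rho_j$, averaging (8) gives $\sum_j\langle\mathbb E|\partial_j\alpha(\rho)|\rangle\le h(z)$. At $z=0$ this is trivial, because $h(0)=k$.

By (6) again, $\eta_{n+1}(u)\le1-\prod(1-\zeta)$, where the product runs over the wires into the branch. Their number is Poisson($k$) and their slots are uniform, so

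$$
\eta_{n+1}\le1-\exp\big(-\eta_nG(\eta_n)\big).
$$

The right side is continuous in $\eta_n$. By (3) it is smaller than $\eta_n$ on $(0,1]$. Thus $\eta_n\to0$.

Finally, fix $L$ and let $A$ consist of the root and its ancestors of depth less than $L$. For $R\ge L+2n$, the spins deeper than $R$ can be simulated from the ancestors' spins at depth $L$ and the observations $O_n(u)$, $u\in A$. By Pinsker's inequality, the two possible laws of $O_n(u)$ are within $\sqrt{2\eta_n(u)}$ in total variation. We may therefore replace these observations by independent ones, at a mean cost that vanishes as $n\to\infty$. The spins at depth $L$ move the conditional mean of $S_o$ by at most $|I_L|$. The upper limit in the lemma is thus at most $\langle|I_L|\rangle$, which tends to zero by (i). ∎

We now assign a weight to one step of a path. Take a random function $\alpha$ and a slot $j$. Attach independent copies of $\mathbb T$ to the other $k-1$ slots, and let $D$ be $\partial_j\alpha$ evaluated on their root spins. Fix $R$ and $W>R+3$.

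Let $B$ be the set of sites of depth at most $R$ in these copies. Let $U$ consist of the sites of depth at most $R+1$, together with their ancestors later than time $-W$. Fix the spins $x$ that feed $U$ at time $-W$, run (1) on $U$, and put

$$
y_j=\max_x\mathbb E_x\Big|\mathbb E_x\big[D\,\big|\,\text{spins of }U\setminus B\big]\Big|\in[0,1].
$$

This weight depends on the trees only up to depth $r=2R+W+1$.

The inner conditional expectation is a fixed function of spins of depth $R+1$ and $R+2$. It depends on neither $x$ nor $W$. Hence $y_j\to\mathbb E|\mathbb E[D|\mathcal F_R]|$ as $W\to\infty$. Under the first alternative in (iii), $D$ has a fixed sign, and this limit equals $|\partial_j\alpha(\mu_1,\dots,\mu_k)|$. Under the second, it converges in mean to the same quantity as $R\to\infty$, by Lemma 2 and the independence of the copies. Therefore

$$
\lim_{R\to\infty}\lim_{W\to\infty}\theta\sum_j\langle y_j\rangle=\Lambda. \tag{9}
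$$

In the finite network, explore outward from the side inputs of a wire $e_t$. Expose the functions and all incident wires of the sites of depth less than $r$, without continuing through $v_t$. Call a set $\mathcal C\subset[r,T-r]$ of steps *clean* if each of its explorations gives $k-1$ trees, and all these trees are disjoint from one another and from the path. Each step $t\in\mathcal C$ then has a weight $y(t)$, defined as above.

**Lemma 3.** *If $\mathcal C$ is clean, then $w(\gamma)\le\prod_{t\in\mathcal C}y(t)$.*

*Proof.* For $t\in\mathcal C$, identify a tree site $u$ of time $\tau$ with the space-time point $(u,t+\tau)$. This gives sets $B_t\subset U_t$.

In the cut dynamics nobody reads the spins $S_{v_t}(t)$, $1\le t<T$, so we sum them out. The law of the remaining spins is a product of one-site transition probabilities. Every factor that involves $B_t$ involves only spins in $U_t$.

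Condition on all spins outside $\bigcup_tB_t$. These include $S(T)$. The blocks $B_t$ become independent, with the same conditional laws as on the trees. The only wires from sites of $B_t$ to the path run from the side inputs to $v_t$, and the side inputs belong to $B_t$ only at time $t-1$. So $D_t$ is the only factor of $D_1\cdots D_T$ that involves $B_t$. Bounding the factors with $t\notin\mathcal C$ by one gives

$$
w(\gamma)\le\max_x\mathbb E_x^\gamma\prod_{t\in\mathcal C}Y_t,\qquad Y_t=\Big|\mathbb E\big[D_t\,\big|\,\text{spins of }U_t\setminus B_t\big]\Big|.
$$

Now $Y_t$ is a function of $S(t-W)$ and of the noise in $U_t$, all of which is later than $t-W$. For $t'<t$, the variable $Y_{t'}$ does not depend on that noise. Integrate out the noise in the sets $U_t$ in decreasing order of $t$. Each integration gives a factor of at most $y(t)$. ∎

Paths of length $C\log N$ can intersect themselves. We control this by the scarcity of short cycles, as in the spectral theory of random graphs [19]. Let $\ell=\lfloor\log N/(20\log 2k)\rfloor$. Whp the network has the following property, in which directions are ignored and loops and double wires count as cycles:

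$$
\text{every connected subgraph with at most }10\ell\text{ wires has at most one cycle.} \tag{10}
$$

Indeed, a counterexample contains a simple path on $n\le10\ell$ sites, with an extra wire from each end back to the path. The expected number of these is at most $\sum_{n\le10\ell}N^nn^2(2k/N)^{n+1}=o(1)$.

Under (10), at most two directed paths of a given length at most $\ell$ join two given sites. To see this, note that the union of three such paths has at most one cycle. If the union has no directed cycle, the paths are simple, and there are at most two. If it has a directed cycle, a path is determined by its endpoints and its length.

*Proof of Theorem 3.* Put $\lambda=\max\{\Lambda,\theta\}+\varepsilon/2$. By (9), we can fix $R$, $W$ and $\delta\in(0,1)$ so that $\bar y_j=\langle y_j\rangle+\delta$ satisfies $\theta\sum_j\bar y_j\le\lambda$. Fix a constant $C$ and let $1\le T\le C\log N$.

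Read a path backward from $v_T$. Its *trace* is the list of its $n\le T$ distinct wires, with their sources, in the order in which they are first met. Cut the path into pieces of length $\ell$. Under (10), this shows that at most $(2T+2)^{\lceil T/\ell\rceil}=N^{o(1)}$ paths share a trace.

Call a listed wire a *return* if its source was met before. After a wire that is not a return, the head of the next listed wire is the new source. Fix the slots $j_1,\dots,j_n$ and the positions of the $\chi$ returns. There are then at most $N^{n+1-\chi}(T+1)^{2\chi}$ possible traces, each present with probability $N^{-n}$.

Call a listed wire *regular* if it is not among the first $r$ or the last $r$, and shares its head with no other listed wire. At most $2r+2\chi$ wires are irregular. In every path with this trace, a regular wire occurs at some step in $[r,T-r]$.

Condition on the presence of a trace. Carry out the explorations of its regular wires in turn, exposing one wire at a time. The wires leaving a site are found by scanning the unexposed wires. Stop an exploration in either of two cases:

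- it finds more than $K$ sites (an *overflow*);
- it meets a site already seen, in the trace or in any exploration (a *collision*).

A collision may expose an input wire of one later head. In that case we skip the exploration at that head.

Only $O(\log N)$ sites are ever seen. Given the past, the unexposed functions and wires are independent, and each such wire is uniform on a set that omits only sites already seen. So an exploration that is not skipped collides with probability $O(\log N/N)$. Its outcome is within $o(1)$, in total variation, of the same exploration of independent copies of $\mathbb T$. Both estimates are uniform in the past.

Give a completed exploration the score $y$, an overflow the score $1$, a collision $1/\delta$, and a skip $\delta$. There are no more skips than collisions. By Lemma 3, the product of the scores therefore bounds $w(\gamma)$ for every path with this trace. For a large constant $K$ and large $N$, the conditional mean score at slot $j$ is at most $\bar y_j$. Since $\bar y_j\ge\delta$, the mean product is at most $\delta^{-2r-2\chi}\prod_{a=1}^n\bar y_{j_a}$.

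Summing in (5) over slots, returns and $n$ gives

$$
\big\langle d_N(T)\,\mathbf 1_{(10)}\big\rangle\le N^{1+o(1)}\theta^T\sum_{n\le T}\Big(\sum_j\bar y_j\Big)^n\Big(1+\frac{(T+1)^2}{\delta^2N}\Big)^n\le N^{1+o(1)}\lambda^T .
$$

By Markov's inequality and a union bound, whp $d_N(T)\le N^{1+\varepsilon}\lambda^T$ for all $T\le T_0=\lfloor C\log N\rfloor$. Choose $C$ so large that $N^{1+\varepsilon}\lambda^{T_0}\le(\lambda+\varepsilon/2)^{T_0}$. Submultiplicativity then gives the claim for all times. ∎

*Proof of Theorem 1.* Put $\lambda=\theta\kappa_k\in(\theta,1)$. We verify (i), the bound $\Lambda\le\lambda$, and (3).

Let $k$ be odd. We use a differential version of the contraction for noisy formulas [7,8]. For $m\in[-1,1]^k$, let $\rho_j$ equal $\operatorname{sgn}m_j$ with probability $|m_j|$ and $0$ otherwise, independently. Then

$$
\alpha(m)=\mathbb E\,\alpha(\rho),\qquad(1-|m_j|)\,\partial_j\alpha(m)=\mathbb E\big[\mathbf 1_{\rho_j=0}\,\partial_j\alpha(\rho)\big].
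$$

Adding a constant term $\pm1$ to the sum in (8) gives

$$
|\alpha(\rho)|+\sum_{j:\rho_j=0}|\partial_j\alpha(\rho)|\le\kappa_{k+1}=\kappa_k .
$$

Therefore

$$
\theta\sum_j(1-|m_j|)\,|\partial_j\alpha(m)|\le\lambda-|\theta\alpha(m)|\le\lambda\big(1-|\theta\alpha(m)|\big). \tag{11}
$$

All means lie in $[-\theta,\theta]$ after one update. The chain rule and (11) thus give $|I_{L+1}|\le2\lambda^L/(1-\theta)$, which proves (i). Next, average (11) at $m_j=\mu_j$. Since $\partial_j\alpha$ does not depend on $\mu_j$, we obtain $\Lambda\langle1-|\mu|\rangle\le\lambda\langle1-|\mu|\rangle$. Hence $\Lambda\le\lambda$.

Let $k$ be even and the functions balanced. The comparison with majority in [5,6] gives $\alpha(z,\dots,z)\le\kappa_kz$ for balanced $\alpha$ and $0\le z\le1$. Negating inputs or the output preserves balance, and a multilinear function takes its extreme values at corners. So $|\alpha(m)|\le\kappa_k\max_j|m_j|$. This proves (i) with $\mu=0$, and (8) gives $\Lambda\le\lambda$.

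It remains to check (3). Note that $\phi(\eta)=1+\eta/2+\eta^2/3+\cdots$.

For $k=3$, the function $h(z)=3-3z+\frac32z^2$ is decreasing on $[0,1]$. Since $\theta\le\frac23$ and $\sigma\ge\frac13$,

$$
G(\eta)\le\frac{26+8\eta+2\eta^2}{27}<\phi(\eta).
$$

For $k=4$, the function $h(z)=4-6z+6z^2-\frac52z^3$ is decreasing. Since $\theta\le\frac23$ and $\sigma\ge\frac59$,

$$
G(\eta)\le0.93+0.41\eta+0.26\eta^2+0.20\eta^3<\phi(\eta).
$$

For $k\ge5$, the bound $\kappa_n\le\sqrt n\le n$ and Jensen's inequality give $h(z)\le\min\{k,\sqrt{k/z}\}$. Thus

$$
G(\eta)\le\min\Big\{k\theta^2,\frac{A}{\sqrt{1-\eta}}\Big\},\qquad A=\frac{k\theta^2}{\sqrt{k\sigma}} .
$$

The function $\phi$ increases. The function $\phi(\eta)\sqrt{1-\eta}$ decreases, because it equals $s/\sinh s$ when $1-\eta=e^{-2s}$. It is therefore enough to find one $\eta_*$ with $k\theta^2<\phi(\eta_*)$ and $A<\phi(\eta_*)\sqrt{1-\eta_*}$. By the formula for $\kappa_k$, the sequence $kb(k)^2$ increases to $\pi/2$ along odd $k$ and decreases along even $k$. With $b(5)=b(6)=8/15$ and $b(7)=16/35$, this gives the following bounds.

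| $k$ | $k\theta^2$ | $A$ | $\eta_*$ | $\phi(\eta_*)$ | $\phi(\eta_*)\sqrt{1-\eta_*}$ |
|---|---|---|---|---|---|
| $5$ | $<1.43$ | $<0.94$ | $0.64$ | $>1.59$ | $>0.95$ |
| odd, $\ge7$ | $<1.58$ | $<0.81$ | $0.64$ | $>1.59$ | $>0.95$ |
| even, $\ge6$ | $<1.71$ | $<0.83$ | $0.75$ | $>1.84$ | $>0.92$ |

So (3) holds in all cases, and Theorem 3 gives (2). ∎

We turn to majority networks.

*Proof of Theorem 2.* Deleting an unused input, we may take $k$ odd. Assume (10).

(a) The upper bound is Theorem 1. For the lower bound, fix $W$. Call a site *good* if the backward paths of length at most $W$ from it end at distinct sites.

Every site has an input wire all of whose backward continuations, up to total length $\ell$, reach only good sites. Otherwise three of its input wires would each lead to a cycle within $\ell+W$ steps. By (10), these three routes and cycles would lie in a connected graph with just one cycle. A directed path cannot come back across a bridge, so at most two of the wires could lead to that cycle.

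Hence, for a good site $i$ and $T$ a multiple of $\ell$, at least $k^{T(1-1/\ell)}$ paths of length $T$ end at $i$ and visit only good sites. Apply (4) to $g=S_i$, with a uniformly random initial state. All terms are nonnegative.

On a good path, the side inputs of different steps have disjoint space-time ancestries over the preceding $W$ steps. These ancestries use no cut wire. Given $S(t-W)$, the side inputs of step $t>W$ are independent, with means of modulus at most $(\theta\kappa_k)^{W-1}$. Since $\partial_j\alpha(0)=\kappa_k/k$, the conditional mean of $D_t$ is at least $(1-\delta_W)\kappa_k/k$, where $\delta_W\to0$. The first $W$ factors are independent, with mean $\kappa_k/k$. Integrating in decreasing order of $t$, as in Lemma 3, gives

$$
N\,d_N(T)\ge\big[(1-\delta_W)\,k^{-1/\ell}\,\theta\kappa_k\big]^T .
$$

Take $T$-th roots, and let $T$, $N$ and $W$ tend to infinity in that order.

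(b) Since $f'(0)=\theta\kappa_k>1$, there is $a\in(0,1)$ with $f(a)>a$. In each cycle of length at most $2\ell$, replace one wire by the constant $-1$, and call its head a *defect*. Start the original and the modified network from the all-plus state, with the same noise. By monotonicity the modified spins satisfy $S'(t)\le S(t)$. The modified network has no cycle of length at most $2\ell$. By (10), distinct defects are more than $2\ell$ apart.

Define the increasing map $M$ on $[-1,1]^N$ by $(Mm)_i=\theta\alpha(m_{i_1},\dots,m_{i_k})$, with the constants inserted. Let $n(i)$ be the directed distance from the defects to $i$ in the modified network, truncated at $\ell$. Each site has at most one remaining input wire whose source has $n<\ell$. In particular, some site has $n(i)=\ell$.

Put $q_i=\max\{-1,a-2\theta^{n(i)}\}$. Since $|\partial_j\alpha|\le1$, a site that is not a defect satisfies

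$$
(Mq)_i\ge f(a)-2\theta^{n(i)}-2k\theta^\ell .
$$

Also $(Mq)_i\ge-\theta$ at every site, while $q_i=-1$ at the defects. So for large $N$ we have $Mq\ge q+\delta$ coordinatewise, where $\delta=\min\{(f(a)-a)/2,\,1-\theta\}$.

Each function $\Gamma(x)=(M^\ell x)_i$ is a composition along a tree with distinct leaves, and is therefore multilinear. Bessel's inequality gives

$$
\theta^2\sum_j(1-m_j^2)\big(\partial_j\alpha(m)\big)^2\le\theta^2\big(1-(\theta\alpha(m))^2\big).
$$

Iterate this down to the first layer of functions, whose output means are $\pm\theta$. At every state $x$ we find

$$
\sum_u\big(\partial_u\Gamma(x)\big)^2\le V:=\frac{k\theta^{2\ell}}{1-\theta^2}.
$$

A function of independent spins that obeys such a pointwise bound falls below its mean by more than $\delta$ with probability at most $\exp(-\delta^2/8V)$ [20, Theorem 6.7]. Here this is at most $\exp(-N^{c'})$ for some $c'>0$.

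Let $Z(t)=M^\ell S'(t)$. Then $Z(0)\ge M^\ell q\ge q$, and multilinearity gives $\mathbb E[Z(t+1)|S'(t)]=MZ(t)$. If $Z(t)\ge q$, this conditional mean is at least $q+\delta$. Thus $Z(t)\ge q$ except with probability $tN\exp(-N^{c'})$.

Take $c<\min\{c',a\}$ and a site with $n(i)=\ell$. For $\ell\le t\le\exp(N^c)$,

$$
\mathbb ES_i(t)\ge\mathbb ES'_i(t)=\mathbb EZ_i(t-\ell)\ge a-o(1).
$$

The all-minus initial state gives the opposite mean, so $d_N(t)\ge a-o(1)$. Smaller $t$ are covered because $d_N$ is nonincreasing. ∎

Theorem 3 also reaches beyond $b(k)$ for particular ensembles. Suppose all functions are nondecreasing and $f$ has a unique fixed point $m^*$. Then $\langle|I_L|\rangle=f^L(1)-f^L(-1)\to0$ and $\Lambda=f'(m^*)$. Such a network whp mixes in $O(\log N)$ steps whenever $f'(m^*)<1$.

For Kauffman's uniform ensemble with $k$ sufficiently large, the theorem applies throughout $k\theta^2\le\frac12\log k$. The coefficients $\hat\alpha(J)$ of the multilinear expansion have mean square $2^{-k}$. Hence

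$$
\theta\sum_j\Big\langle\max_{m\in[-\theta,\theta]^k}|\partial_j\alpha(m)|\Big\rangle\le k\theta(1+\theta)^{k-1}2^{-k/2}<1,
$$

which gives (i) and (ii). For $\eta\ge1-k^{-1/2}$ we have $G\le k\theta^2<\phi$. For smaller $\eta$ we have $G\le A/\sqrt{1-\eta}<1$. So (3) holds as well.

Refs. [5,6] also left open whether balanced functions admit a spin-glass solution when $\theta^2>b(k)$. At $m=0$, their equation for the Edwards–Anderson parameter is the standard noise-stability expansion

$$
q=\theta^2\sum_{J\ne\emptyset}\langle\hat\alpha(J)^2\rangle\,q^{|J|}.
$$

Parseval's identity gives $|q|\le\theta^2|q|$. Its only solution at finite $\beta$ is therefore $q=0$. This is a statement about the order parameter and does not by itself imply rapid mixing.

For odd $k$, the threshold of noisy formulas is thus exactly the point up to which every ensemble of quenched random networks mixes rapidly. Our proof requires the functions to be independent of the wiring. It does not treat the critical point $\theta=b(k)$, or the models of [5] in which each site also reads its own state. For even $k$ and unbalanced functions, the bound $b(k+1)$ is not claimed to be optimal.
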